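\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\LL}{\mathfrak{L}}
\newcommand{\Lp}{\mathfrak{L}_+}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\Arg}{\operatorname{Arg}}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algorithm}[theorem]{Algorithm}

\title{Sharp power and mapping theorems for the joined numerical range, with applications to nonsymmetric preconditioning and multigrid}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This article studies the set of quotients $\ip{ABu}{u}/\ip{Au}{u}$, where $A$ and $B$ are bounded operators on a complex Hilbert space and $A$ is coercive but need not be Hermitian. With $w_A(B)$ denoting the supremum of the moduli of these quotients, it is shown that $w_A(B^n)\le(2n-1)\,w_A(B)^n$, and that the constant is optimal. The case $n=2$ answers a question raised by Dr\u{a}g\u{a}nescu in the analysis of multigrid preconditioners. The inequality is an instance of an exact mapping theorem for functions holomorphic on the closed unit disk. Sharp bounds for inverses and Schur complements follow from the same method. In the norm of the Hermitian part of $A$, suitably rotated if $A$ is not real, $\|B^n\|$ is at most $C\sqrt n\,w_A(B)^n$, and the order $\sqrt n$ is attained. If the closure of the set of quotients omits zero, it determines the worst-case norm of the best residual polynomial of degree $n$ to within a factor $15n$. For additive multigrid with Hermitian semidefinite smoothers, small two-grid bounds carry over to the W-cycle. None of the constants depends on the dimension, the conditioning, or the skew-Hermitian part of $A$.
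\end{abstract}

\section{Introduction}
\label{sec:intro}
Our aim in this article is to extend the theory of spectral equivalence to preconditioners that are not Hermitian. Consider a linear system $Xx=b$ and a preconditioner $A$ with positive definite Hermitian part. We ask what can be deduced about the preconditioned operator $B=A^{-1}X$ from the \emph{joined numerical range}
\begin{equation}
\label{eq:jnr}
W_A(B)=\left\{\frac{\ip{Xu}{u}}{\ip{Au}{u}}\ :\ u\ne0\right\},\qquad w_A(B)=\sup_{z\in W_A(B)}|z|\ .
\end{equation}
This set is accessible because it compares two forms directly and involves no inverse. It contains the eigenvalues of $B$, but in the non-normal case the eigenvalues give no dimension-independent control of an iteration.

When $A$ is Hermitian, \eqref{eq:jnr} is the numerical range of $B$ in the inner product defined by $A$, and the question has a classical answer. The power inequality of Berger~\cite{Be} (see also Pearcy~\cite{Pe}) states that
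\begin{equation}
\label{eq:berger}
w_A(B^n)\le w_A(B)^n\ .
\end{equation}
Kato~\cite{Ka}, Berger and Stampfli~\cite{BS}, and Drury~\cite{Dr08} extended it to mapping theorems; see also~\cite{KMR}. Crouzeix~\cite{Cr} bounded $\|f(B)\|$ by a universal multiple of the maximum of $|f|$ on the numerical range, and Beckermann~\cite{Bec} bounded the Faber polynomials of $B$. Convergence estimates for iterative methods based on the numerical range are found in~\cite{Ei,St,Bec}. All these results use a Hermitian inner product. The same is true of the power inequalities for accretive matrices in~\cite{BKS}.

For non-Hermitian $A$ the set~\eqref{eq:jnr} need not be convex. Its geometry has been studied under the names numerical range of a linear pencil~\cite{LR,Ps} and ratio field of values~\cite{EJLS}. Dr\u{a}g\u{a}nescu and Dupont~\cite{DD} used it to define the spectral distance, which measures the quality of multigrid preconditioners for ill-posed problems. In extending that work to semismooth Newton systems, Dr\u{a}g\u{a}nescu~\cite{D} needed~\eqref{eq:berger} for $n=2$ and non-Hermitian $A$. He proved
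\begin{equation}
\label{eq:question}
w_A(B^2)\le C_A\,w_A(B)^2
\end{equation}
with $C_A$ depending on the conditioning of $A$~\cite[Lemma~A.1]{D}. On numerical evidence he suggested that $C_A$ is bounded independently of $A$, and he traced the dependence of his multigrid constant on the regularization parameter to this gap~\cite[Remark~4.6]{D}. The later work~\cite{DS} uses symmetric operators. We know of no earlier proof of the uniform bound.

Our main contribution is a counterpart of the classical theory that holds uniformly over all coercive $A$. We show that the best constant in~\eqref{eq:question} is $3$, and that for the $n$th power it is $2n-1$. More generally, if $w_A(B)\le1$ and $f$ is holomorphic on the closed unit disk, then $W_A(f(B))$ is covered by the images of the disk under the \emph{tangent maps} of $f$ at the points of the unit circle, and no smaller closed set will do. Thus the derivative of $f$ enters, and no bound for $w_A(f(B))$ in terms of $\max|f|$ holds uniformly in $A$. We then obtain estimates with absolute constants for inverses, Schur complements, stationary iterations, Krylov methods, and a class of additive multigrid preconditioners that includes the one in~\cite{D}.

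The proofs rest on one observation: within a commutative algebra, the principal logarithms of the operators $T$ for which $AT$ is coercive form a convex set. Its ingredient is the fact that the geometric mean of two accretive operators is accretive, due to Drury~\cite{Dr15} and, with weights, to Ra\"issouli, Moslehian, and Furuichi~\cite{RMF}. We also use a scalar multiplier that makes a pencil accretive, an idea that goes back to the factorization theory of Markus and Matsaev (see~\cite{Ma}). Our multipliers are related to starlike functions of order $1/2$, and one estimate uses the convolution theorem of Ruscheweyh and Sheil-Small~\cite{RS} for this class.

The article is arranged as follows. Section~\ref{sec:main} fixes the notation and states the results. The mapping theorem and the bounds for inverses and Schur complements are proved in Section~\ref{sec:range}, and the convergence estimates in Section~\ref{sec:iter}. Section~\ref{sec:examples} gives the examples that establish sharpness, and Section~\ref{sec:concl} contains conclusions. Three lemmas on analytic functions are collected in Appendix~\ref{sec:app}.

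\section{Problem formulation and main results}
\label{sec:main}

\subsection{Notation}
\label{ssec:notation}
Let $V$ be a complex Hilbert space and $\LL(V)$ the space of bounded operators on $V$. Real operators are identified with their complexifications. We write $\re T=(T+T^*)/2$, we denote by $W(T)$ the usual numerical range, and we set
$$\Lp(V)=\{T\in\LL(V)\ :\ \re T\ge\varepsilon I\ \text{ for some }\varepsilon>0\}\ .$$
This is an open convex cone, and it is closed under inversion. Since $W(T)$ is convex, $0\notin\overline{W(T)}$ if and only if a unimodular multiple of $T$ lies in $\Lp(V)$; in that case $T$ is invertible. Normalized arc length on the unit circle is denoted by $dm$.

Throughout, $A\in\Lp(V)$ and $B\in\LL(V)$, and $W_A(B)$ and $w_A(B)$ are given by~\eqref{eq:jnr} with $X=AB$. Note that $\lambda\notin\overline{W_A(B)}$ if and only if $0\notin\overline{W(A(\lambda-B))}$. Hence $\overline{W_A(B)}$ contains the spectrum of $B$. We measure the distance from $X$ to $A$ by
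$$\eta(X,A)=\sup_{u\ne0}\left|\frac{\ip{Xu}{u}}{\ip{Au}{u}}-1\right|=w_A(I-A^{-1}X)\ .$$
The spectral distance $d_\sigma$ of~\cite{DD} is the supremum of the modulus of the logarithm of the same quotient. Thus $\eta\le e^{d_\sigma}-1$, and $d_\sigma\le-\ln(1-\eta)$ if $\eta<1$.

We call $A$ \emph{balanced} if $\sup_u\Arg\ip{Au}{u}=-\inf_u\Arg\ip{Au}{u}$. Every real $A$ is balanced. Any $A\in\Lp(V)$ can be balanced by a unimodular factor, which does not change $W_A(B)$. For balanced $A$ we put $H=\re A$ and use the energy norm $\|u\|_H=\ip{Hu}{u}^{1/2}$ and the induced operator norm. For real $\theta$ we then have
\begin{equation}
\label{eq:bal}
\re(e^{-i\theta}A)\ge0\quad\Longrightarrow\quad\re(e^{-i\theta}A)\le2H\ .
\end{equation}
Indeed, by symmetry $\re(e^{i\theta}A)\ge0$ as well, and the two operators add up to $2H\cos\theta$.

\subsection{The power inequality and the mapping theorem}
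For $f$ holomorphic in a neighborhood of the closed unit disk, define the compact set
$$\mathcal T(f)=\{f(\zeta)+f'(\zeta)(w-\zeta)\ :\ |\zeta|=1,\ |w|\le1\}\ .$$
The following theorem is our principal result.

\begin{theorem}
\label{thm:map}
Let $f$ be holomorphic in a neighborhood of the closed unit disk. If $A\in\Lp(V)$ and $w_A(B)\le1$, then
$$W_A(f(B))\subseteq\mathcal T(f)\ .$$
The union of the sets $W_A(f(B))$ over all such pairs of $2\times2$ matrices is dense in $\mathcal T(f)$.
\end{theorem}

\begin{corollary}
\label{cor:power}
For all $A\in\Lp(V)$, $B\in\LL(V)$, and $n\ge1$,
\begin{equation}
\label{eq:power}
w_A(B^n)\le(2n-1)\,w_A(B)^n\ .
\end{equation}
The constant cannot be lowered, even for real $2\times2$ matrices.
\end{corollary}

For Hermitian positive definite operators, spectral equivalence passes to inverses and Schur complements with no loss. In the non-Hermitian case, the loss is a factor of $3$ to first order. Given an orthogonal splitting $V=V_1\oplus V_2$, write $\Sigma(T)=T_{11}-T_{12}T_{22}^{-1}T_{21}$.

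\begin{theorem}
\label{thm:schur}
If $A\in\Lp(V)$ and $\eta=\eta(X,A)<1$, then
$$\eta(X^{-1},A^{-1})\le\frac{1+\eta}{(1-\eta)^2}-1\ ,\qquad
\eta(\Sigma(X),\Sigma(A))\le\frac{(1+\eta)^2}{1-\eta}-1\ .$$
Both bounds are sharp for every $\eta$.
\end{theorem}

We prove the inclusion and the inequalities in Section~\ref{sec:range}. All assertions of sharpness are verified in Section~\ref{sec:examples}.

\subsection{Stationary and Krylov iterations}
The error operator of the splitting $A-X$ is $B=A^{-1}X$. A standard way to prove convergence is to check that $|\ip{Xu}{u}|\le\rho\,|\ip{Au}{u}|$ with $\rho<1$ and to insert an eigenvector. The next theorem shows that the same inequality controls every iterate, independently of the dimension.

\begin{theorem}
\label{thm:norm}
If $A\in\Lp(V)$ is balanced, then for all $B\in\LL(V)$ and $n\ge1$
\begin{equation}
\label{eq:norm}
\|B^n\|_H\le145\,\sqrt n\ w_A(B)^n\ .
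\end{equation}
For each $n$ there are real $2\times2$ matrices with $w_A(B)=1$ and $\|B^n\|_H\ge0.86\sqrt n$.
\end{theorem}

For Krylov methods the shape of $W_A(B)$ matters. We call $\Omega\subset\mathbb C$ \emph{admissible} if it is compact, connected, contains more than one point, and has connected complement. Convexity is not required. Let $\psi(\omega)=c\omega+O(1)$, $c>0$, map $\{|\omega|>1\}$ conformally onto $\mathbb C\setminus\Omega$. The Faber polynomials $F_n$ of $\Omega$ are defined by
\begin{equation}
\label{eq:faber}
\ell(z,b):=\log\frac{z\,(\psi(1/z)-b)}{c}=-\sum_{n\ge1}\frac{F_n(b)}{n}\,z^n\ ,\qquad|z|<1,\ b\in\Omega\ .
\end{equation}
If $0\notin\Omega$, we set $\gamma=1/|\psi^{-1}(0)|<1$.

\begin{theorem}
\label{thm:krylov}
Let $A\in\Lp(V)$ be balanced, let $\Omega\supseteq W_A(B)$ be admissible, and let $n\ge1$.

\textnormal{(a)} We have $w_A(F_n(B))\le9n$ and $\|F_n(B)\|_H\le11n$.

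\textnormal{(b)} If $0\notin\Omega$, there is a polynomial $p$ of degree $n$, depending only on $\Omega$ and $n$, with $p(0)=1$ and
\begin{equation}
\label{eq:gmres}
\|p(B)\|_H\le15\,n\,\gamma^n\ .
\end{equation}

\textnormal{(c)} If $\overline{W_A(B)}$ is not a single point, it is admissible. Suppose it omits $0$, and take it as $\Omega$. Then there is a pair $A',B'$ on $\ell^2$, with $A'$ balanced and $\overline{W_{A'}(B')}=\Omega$, such that $\|p(B')\|_{H'}\ge\gamma^n$ for every $p$ of degree at most $n$ with $p(0)=1$.
\end{theorem}

Consequently, GMRES for $A^{-1}Xx=A^{-1}b$ in the $H$-inner product reduces the residual by at least the factor $15n\gamma^n$ in $n$ steps. The condition $0\notin\overline{W_A(B)}$ holds, for instance, whenever $X\in\Lp(V)$. By~(c), a bound on residual polynomials that uses only the joined numerical range can improve~\eqref{eq:gmres} by at most the factor $15n$.

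\subsection{The multigrid preconditioner}
Let $G_j\in\Lp(V_j)$, $0\le j\le j_{\max}$, be the operators to be preconditioned. Let $J_j:V_{j-1}\to V_j$ be bounded prolongations and $D_j\in\LL(V_j)$ Hermitian positive semidefinite smoothers. The two-grid approximation of $G_j^{-1}$ is
$$S_j=J_j\,G_{j-1}^{-1}\,J_j^*+D_j\ .$$
The following recursion has cycle index $\nu$. For $\nu=2$ it is the W-cycle of~\cite{DD,D}.

\begin{algorithm}[Multigrid preconditioner]
\label{alg:mg}
\begin{enumerate}
\item[$1.$] $Z_0:=G_0^{-1}$
\item[$2.$] {\tt for} $j=1:j_{\max}$
\item[$3.$] \hspace{20pt}$Y_j:=J_jZ_{j-1}J_j^*+D_j$ \hfill{\tt \%} preconditioner on level $j$
\item[$4.$] \hspace{20pt}$Z_j:=Y_j\sum_{k=0}^{\nu-1}(I-G_jY_j)^k$ \hfill{\tt \%} needed only for $j<j_{\max}$
\end{enumerate}
\end{algorithm}

\begin{theorem}
\label{thm:mg}
Assume that $\eta(S_j,G_j^{-1})\le a_j$ for $1\le j\le j_{\max}$.

\textnormal{(a)} Let $\nu=2$ and $0<f\le1$. If $a_1\le f/13$ and $fa_{j-1}\le a_j\le a_{j-1}$ for $j\ge2$, then $\eta(Y_j,G_j^{-1})\le2a_j$ for all $j$.

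\textnormal{(b)} Let $a_j\le a<1$ for all $j$, and put $\bar a=(1+a)/2$. If $4(2\nu-1)\,\bar a^{\nu}\le1-a$, then $\eta(Y_j,G_j^{-1})\le\bar a$ for all $j$.
\end{theorem}

\begin{remark}
\label{rem:ssn}
In~\textnormal{\cite{D}} the spaces $V_j$ are the inactive spaces with the $L^2$-inner product, $J_j$ is the embedding, and $D_j=\beta^{-1}(I-J_jJ_j^*)$, where $\beta$ is the regularization parameter. The two-grid estimate~\textnormal{\cite[Theorem~2.2]{D}} reads
$$d_\sigma(G_j^{-1},S_j)\le\delta_j:=C\beta^{-1}\Big(h_j^2+\sqrt{\mu_j^{\mathrm{in}}}\Big)\ ,$$
with $h_j$ the mesh size and $\mu_j^{\mathrm{in}}$ the measure of the numerical boundary of the inactive set. Suppose that this estimate holds on all levels, that $f\delta_{j-1}\le\delta_j\le\delta_{j-1}$, and that $\delta_1\le f/26$. Part~\textnormal{(a)} with $a_j=2\delta_j$ gives $d_\sigma(G_j^{-1},Y_j)\le5\delta_j$. Thus the passage from two grids to many introduces no further dependence on $\beta$, in the constant or in the condition on the coarsest grid. This confirms the expectation in~\textnormal{\cite[Remark~4.6]{D}}.
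\end{remark}

\section{Analysis of the joined numerical range}
\label{sec:range}
Let $\mathcal A$ be the bicommutant of $B$. It is a closed commutative subalgebra of $\LL(V)$ that contains the holomorphic functions of its elements. The key step is the following lemma.

\begin{lemma}
\label{lma:convex}
The connected component $\mathcal L$ of $0$ in the open set
$$\mathcal O=\{L\in\mathcal A\ :\ Ae^L\in\Lp(V)\}$$
is convex.
\end{lemma}

\begin{proof}
The set $\mathcal C=\{T\in\mathcal A:AT\in\Lp(V)\}$ is an open convex cone of invertible operators, and it contains $I$. Let $T_1,T_2\in\mathcal C$ and $Q=T_1^{-1}T_2$. For $x\ge0$ the operator $T_1(Q+x)=T_2+xT_1$ is invertible, so $Q$ has no spectrum in $(-\infty,0]$. Taking $T_1=I$ shows that the principal logarithm is defined on $\mathcal C$.

Because $\mathcal A$ is commutative, $d\log T=T^{-1}dT$. The map $L\mapsto\log e^L-L$ is therefore locally constant on $\mathcal O$, and its zero set $\log\mathcal C$ is a union of components of $\mathcal O$. This set is connected and contains $0$, so $\log\mathcal C=\mathcal L$. Differentiation along the segment from $T_1$ to $T_2$ also gives $\log Q=\log T_2-\log T_1$.

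For $0<t<1$ we have $Q^t=\frac{\sin\pi t}{\pi}\int_0^\infty x^{t-1}Q(Q+x)^{-1}dx$. Hence
\begin{align*}
A\,e^{(1-t)\log T_1+t\log T_2}&=AT_1Q^t\\
&=\frac{\sin\pi t}{\pi}\int_0^\infty x^{t-1}\Big((AT_1)^{-1}+x\,(AT_2)^{-1}\Big)^{-1}dx\ .
\end{align*}
The integrand is continuous with values in $\Lp(V)$, so the integral lies in $\Lp(V)$. Thus the segment from $\log T_1$ to $\log T_2$ lies in $\mathcal O$, and hence in $\mathcal L$.
\end{proof}

Being open and convex, $\mathcal L$ contains the mean of any continuous $\mathcal L$-valued function on the circle with respect to any probability measure. We now construct such a function.

\begin{lemma}
\label{lma:phase}
Let $\Omega$ be bounded by an analytic Jordan curve and contain $\overline{W_A(B)}$ in its interior. For $|z|\le1$ and $u\ne0$ put
$$b_u=\frac{\ip{ABu}{u}}{\ip{Au}{u}}\ ,\qquad\alpha_u(z)=\Arg\ip{Au}{u}+\im\ell(z,b_u)\ ,$$
and let $\theta(z)=\frac12\big(\sup_u\alpha_u(z)+\inf_u\alpha_u(z)\big)$. Then $\theta$ is continuous, and
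$$|\alpha_u(z)-\theta(z)|<\frac\pi2\ ,\qquad\ell(z,B)-i\theta(z)I\in\mathcal L\ .$$
\end{lemma}

\begin{proof}
The function $\ell(z,b)$ is holomorphic for $|z|\le1$ and $b$ in the interior of $\Omega$. Therefore $\ell(z,B)\in\mathcal A$ is defined, the family $(\alpha_u)$ is equicontinuous, and $\theta$ is continuous. Since $e^{\ell(z,b)}$ is affine in $b$,
$$\ip{Ae^{\ell(z,B)}u}{u}=\ip{Au}{u}\,e^{\ell(z,b_u)}\ .$$
This number has argument $\alpha_u(z)$, and its modulus is at least a fixed positive multiple of $\|u\|^2$. By convexity, the numerical range of $Ae^{\ell(z,B)}$ lies in a sector of opening less than $\pi$. The map $u\mapsto\alpha_u(z)$ is continuous on the connected set $V\setminus\{0\}$, so its range is an interval of length less than $\pi$, with midpoint $\theta(z)$. It follows that $\ell(z,B)-i\theta(z)I\in\mathcal O$.

At $z=0$ this element equals $-i\theta(0)I=\log(e^{-i\theta(0)}I)$, because $|\theta(0)|<\pi/2$. So it lies in $\mathcal L$ at $z=0$, and by connectedness for all $z$.
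\end{proof}

For the unit disk we have $\ell(z,b)=\log(1-zb)$, and the lemma applies whenever $w_A(B)<1$.

\medskip
\emph{Proof of the inclusion in Theorem~\ref{thm:map}.}
Since $\mathcal T(f)$ is closed and $f(rB)\to f(B)$ as $r\uparrow1$, we may assume that $w_A(B)<1$. Let $\lambda\notin\mathcal T(f)$. For $|\zeta|=1$ this means that
$$|f(\zeta)-\lambda-\zeta f'(\zeta)|>|f'(\zeta)|\ .$$
In particular $f(\zeta)\ne\lambda$, and $q(z)=zf'(z)/(f(z)-\lambda)$ satisfies $|1-q|>|q|$, that is, $\re q<1/2$, on the circle. The number of zeros of $f-\lambda$ in the disk is $\int\re q\,dm<1/2$, so there are none. Hence $q(z)=\sum_{k\ge1}q_kz^k$ is holomorphic on the closed disk, and
$$d\mu=(1-2\re q)\,dm$$
is a probability measure with $\int\bar\zeta^{\,k}d\mu=-q_k$ for $k\ge1$. For $|b|<1$ we obtain
$$\int\log(1-\bar\zeta b)\,d\mu(\zeta)=\sum_{k\ge1}\frac{q_k}{k}\,b^k=\log\frac{f(b)-\lambda}{f(0)-\lambda}\ .$$
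By Lemmas~\ref{lma:convex} and~\ref{lma:phase}, the $\mu$-mean of $\log(I-\bar\zeta B)-i\theta(\bar\zeta)I$ belongs to $\mathcal L$. Its exponential is a nonzero multiple of $f(B)-\lambda$. Therefore a nonzero multiple of $A(f(B)-\lambda)$ lies in $\Lp(V)$, and $\lambda\notin W_A(f(B))$.\hfill$\Box$

\medskip
Inequality~\eqref{eq:power} follows by homogeneity, because the points of $\mathcal T(z^n)$ have the form $(1-n)\zeta^n+n\zeta^{n-1}w$.

Next we turn the phase $\theta$ into a holomorphic multiplier. To a probability measure $\mu$ on the circle we associate the function
\begin{equation}
\label{eq:g}
g(z)=\exp\Big(-\int\log(1-z\bar\zeta)\,d\mu(\zeta)\Big)=\sum_{k\ge0}g_kz^k\ ,\qquad|z|<1\ .
\end{equation}

\begin{lemma}
\label{lma:mult}
Let $w_A(B)<1$ and $T(z)=A(I-zB)$. There are a real number $\theta_0$ and a function $g$ of the form~\eqref{eq:g} such that
$$\re\big(e^{-i\theta_0}g(z)\,T(z)\big)\ge0\ ,\qquad|z|<1\ .$$
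\end{lemma}

\begin{proof}
Apply Lemma~\ref{lma:phase} to the unit disk. The functions $t\mapsto\alpha_u(e^{it})$ are uniformly Lipschitz, and their derivatives satisfy
$$\re\frac{-e^{it}b_u}{1-e^{it}b_u}<\frac12\ .$$
Suprema and infima preserve these bounds on difference quotients. Thus $\vartheta(t)=\theta(e^{it})$ is Lipschitz with $\vartheta'\le1/2$ almost everywhere, and $d\mu=(1-2\vartheta')\,dt/2\pi$ is a probability measure.

Let $\theta_k=\int\theta\,\bar\zeta^{\,k}dm$. Integration by parts gives $\int\bar\zeta^{\,k}d\mu=-2ik\theta_k$ for $k\ge1$, so $\log g(z)=-2i\sum_{k\ge1}\theta_kz^k$. Hence $\theta_0-\im\log g$ is the Poisson integral of the boundary values of $\theta$. Consequently $\alpha_u-\theta_0+\im\log g$ is harmonic in the disk and continuous up to the circle, where its modulus is less than $\pi/2$. This function is an argument of $e^{-i\theta_0}g(z)\ip{T(z)u}{u}$, and the maximum principle completes the proof.
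\end{proof}

\medskip
\emph{Proof of the inequalities in Theorem~\ref{thm:schur}.}
Fix $r\in(\eta,1)$ and put $B=(I-A^{-1}X)/r$. Then $w_A(B)<1$, $T(0)=A$, and $T(r)=X$. For $|z|<1$ the closure of $W(T(z))$ omits $0$, so $T(z)^{-1}$ and $\Sigma(T(z))$ exist and are holomorphic in $z$.

Inverses and Schur complements of operators with nonnegative Hermitian part have nonnegative Hermitian part. For the latter, note that $\ip{\Sigma(T)u}{u}=\ip{T\tilde u}{\tilde u}$ with $\tilde u=(u,-T_{22}^{-1}T_{21}u)$. By Lemma~\ref{lma:mult} we can therefore write, for nonzero $v$ and $u$,
$$\ip{T(z)^{-1}v}{v}=e^{-i\theta_0}g(z)\,p_1(z)\ ,\qquad\ip{\Sigma(T(z))u}{u}=e^{i\theta_0}\,\frac{p_2(z)}{g(z)}\ ,$$
where $p_1,p_2$ are holomorphic, $\re p_k\ge0$, and $p_k(0)\ne0$. The Taylor coefficients of $p_k$ are bounded by $2|p_k(0)|$, so $|p_k(r)/p_k(0)-1|\le2r/(1-r)$. By Lemma~\ref{lma:g}, $|g(r)-1|\le r/(1-r)$ and $|1/g(r)-1|\le r$. The two bounds now follow from $1+|ab-1|\le(1+|a-1|)(1+|b-1|)$ on letting $r\downarrow\eta$.\hfill$\Box$

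\section{Analysis of the preconditioned iterations}
\label{sec:iter}
We will use twice that, for a holomorphic operator function $M(z)=\sum M_kz^k$ and $r$ less than its radius of convergence,
\begin{equation}
\label{eq:coef}
r^kM_k=2\int\bar\zeta^{\,k}\re M(r\zeta)\,dm\quad(k\ge1)\ ,\qquad\re M_0=\int\re M(r\zeta)\,dm\ .
\end{equation}

\emph{Proof of~\eqref{eq:norm}.}
By homogeneity it suffices to show that $\|B^n\|_H\le145\sqrt n$ when $w_A(B)<1$. With the notation of Lemma~\ref{lma:mult}, let
$$M(z)=e^{i\theta_0}\,T(z)^{-1}/g(z)\ .$$
Then $\re M\ge0$, $M_0=e^{i\theta_0}A^{-1}$, and $\sum_kz^kB^kA^{-1}=e^{-i\theta_0}g(z)M(z)$. Compare the coefficients of $z^n$ and use~\eqref{eq:coef}. With $s_n(z)=\sum_{k<n}g_kz^k$ and $r=1-1/(2n)$ this gives
\begin{equation}
\label{eq:rep}
r^n(B^n-g_nI)A^{-1}=2e^{-i\theta_0}\int\bar\zeta^{\,n}s_n(r\zeta)\,\re M(r\zeta)\,dm\ .
\end{equation}
Let $\|u\|_H=\|w\|_H=1$ and $v=Hw$. We apply~\eqref{eq:rep} to $Au$, pair with $v$, and use the Cauchy--Schwarz inequality:
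$$r^n\,|\ip{(B^n-g_nI)u}{v}|\le2\sqrt{I_1I_2}\ ,$$
where
$$I_1=\int\re\ip{M(r\zeta)Au}{Au}\,dm\ ,\qquad I_2=\int|s_n(r\zeta)|^2\,\re\ip{M(r\zeta)v}{v}\,dm\ .$$
By~\eqref{eq:coef} and~\eqref{eq:bal}, $I_1=\re\big(e^{-i\theta_0}\ip{Au}{u}\big)\le2$.

To estimate $I_2$, let $x=T(z)^{-1}v$ and $h(z)=\ip{x}{v}$. Then
$$\overline{h(z)}=\ip{T(z)x}{x}=\ip{Ax}{x}\,(1-zb_x)$$
is a product of two numbers with positive real parts, so $h$ omits $(-\infty,0]$. Moreover,
$$(1-|z|)\,\|x\|_H^2\le|h(z)|=|\ip{Hx}{w}|\le\|x\|_H\ ,$$
so $|h(z)|\le1/(1-|z|)$. Since $|\ip{Mv}{v}|=|h|/|g|$, Lemmas~\ref{lma:g} and~\ref{lma:int} yield
$$I_2\le4\int|g(r\zeta)\,h(r\zeta)|\,dm\le\frac{320}{1-r}=640\,n\ .$$
Finally $r^n\ge1/2$ and $|g_n|\le1$, whence $\|B^n\|_H\le1+4\sqrt{1280\,n}\le145\sqrt n$.\hfill$\Box$

\medskip
\emph{Proof of Theorem~\ref{thm:krylov}\,\textnormal{(a), (b)}.}
For $r<1$ the level curve $\psi(\{|\omega|=1/r\})$ is analytic and encloses $\Omega$. The Faber polynomials of the set it bounds are $r^nF_n$. In proving~(a) we may therefore assume that Lemma~\ref{lma:phase} applies.

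Let $\theta_k=\int\theta\,\bar\zeta^{\,k}dm$ and $c_n=-2in\theta_n$. For $|t|\le1$, average $\ell(\zeta,B)-i\theta(\zeta)I$ against the probability measure $(1+\re(t\bar\zeta^{\,n}))\,dm$. By~\eqref{eq:faber} and Lemma~\ref{lma:convex},
$$-\frac{t}{2n}F_n(B)-i\big(\theta_0+\re(t\theta_n)\big)I\ \in\ \mathcal L\ .$$
Put $L=(c_nI-F_n(B))/(2n)$. The element above differs from $tL-i\theta_0I$ by a real multiple of $I$. Hence $e^{-i\theta_0}Ae^{tL}\in\Lp(V)$ for $|t|\le1$. We apply~\eqref{eq:coef} to this function of $t$, with $k=1$ and $r=1$, and use the Cauchy--Schwarz inequality. With $\|u\|_0^2=\re(e^{-i\theta_0}\ip{Au}{u})$ we obtain
\begin{equation}
\label{eq:form}
|\ip{A(F_n(B)-c_nI)u}{v}|\le4n\,\|u\|_0\,\|v\|_0\ .
\end{equation}
Since $\|u\|_0^2\le|\ip{Au}{u}|$, the choice $v=u$ gives $w_A(F_n(B)-c_nI)\le4n$. The choice $v=(F_n(B)-c_nI)u$ gives $|\ip{Av}{v}|\le4n\|u\|_0\,|\ip{Av}{v}|^{1/2}$. By~\eqref{eq:bal},
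$$\|v\|_H\le|\ip{Av}{v}|^{1/2}\le4n\|u\|_0\le4\sqrt2\,n\,\|u\|_H\ .$$

It remains to bound $c_n$. Fix $u\ne0$. The real function $\theta-\alpha_u$ is bounded by $\pi/2$ on the circle, so its $n$th Fourier coefficient has modulus at most $1$. That coefficient is $\theta_n+F_n(b_u)/(2in)$. Hence $|c_n-F_n(b_u)|\le2n$, and $|c_n|\le3n+\sqrt e$ by Lemma~\ref{lma:faber}. This proves~(a).

For~(b) let $\omega_0=\psi^{-1}(0)$ and $\kappa=\omega_0^n-F_n(0)$, and set $p=(F_n+\kappa)/\omega_0^n$. Then $p(0)=1$, and $|\kappa|\le4n$ by Lemma~\ref{lma:faber}. Part~(a) gives~\eqref{eq:gmres}.\hfill$\Box$

\medskip
\emph{Proof of Theorem~\ref{thm:mg}.}
Let $A_j=G_j^{-1}$, $y_j=\eta(Y_j,A_j)$, and $e_j=\eta(Z_j,A_j)$, so that $e_0=0$. With $E=I-G_jY_j$ we have $A_j-Y_j=A_jE$ and $A_j-Z_j=A_jE^\nu$. By Corollary~\ref{cor:power},
$$e_j\le(2\nu-1)\,y_j^{\,\nu}\ .$$
For $u\in V_j$ let $a'=\ip{A_{j-1}J_j^*u}{J_j^*u}$. Since $\re a'\ge0$ and $\ip{D_ju}{u}\ge0$, we have $|a'|\le|\ip{S_ju}{u}|$. Therefore
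$$|\ip{(Y_j-S_j)u}{u}|\le e_{j-1}|a'|\le e_{j-1}(1+a_j)\,|\ip{A_ju}{u}|\ .$$
Thus $y_1\le a_1$, and for $j\ge2$
$$y_j\le a_j+(1+a_j)(2\nu-1)\,y_{j-1}^{\,\nu}\ .$$
In case~(a), $y_{j-1}\le2a_{j-1}$ implies
$$y_j\le a_j+12\cdot\frac{14}{13}\cdot a_1\cdot\frac{a_j}{f}\le2a_j\ .$$
In case~(b), $y_{j-1}\le\bar a$ implies $y_j\le a+2(2\nu-1)\bar a^\nu\le\bar a$. Both claims follow by induction.\hfill$\Box$

\section{Examples}
\label{sec:examples}

\subsection{A two-dimensional extremal family}
For $s>0$ let
$$A=\begin{bmatrix}1&s\\-s&1\end{bmatrix},\qquad P=\begin{bmatrix}2&0\\0&0\end{bmatrix},\qquad B=I-A^{-1}P\ ,\qquad b=\frac{s^2-1}{s^2+1}\ .$$
Here $H=I$, and the eigenvalues of $B$ are $1$ and $b$. For a unit vector $u$ we have $\ip{Au}{u}=1+i\tau$ with $\tau=2s\im(u_2\bar u_1)$, and
\begin{equation}
\label{eq:bu}
b_u=\frac{1-2|u_1|^2+i\tau}{1+i\tau}=1-\frac{2|u_1|^2}{1+i\tau}\ .
\end{equation}
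Hence $w_A(B)=1$. If $|w|<1$, then $\re\frac2{1-w}>1$, so $\frac{2}{1-w}=\frac{1+i\tau}{t}$ for some $t\in(0,1)$ and some real $\tau$. Thus $w=b_u$ for a suitable $u$ with $|u_1|^2=t$, once $s$ is large enough.

\emph{Theorem~\ref{thm:map} and Corollary~\ref{cor:power}.} Let $|\zeta|=1$. As $B$ has only two eigenvalues,
$$f(\zeta B)=f(\zeta)I+\frac{f(\zeta)-f(\zeta b)}{1-b}\,(B-I)\ .$$
Therefore $W_A(f(\zeta B))$ contains $f(\zeta)+\frac{f(\zeta)-f(\zeta b)}{1-b}(w-1)$ for all large $s$. As $s\to\infty$ this point tends to $f(\zeta)+f'(\zeta)(\zeta w-\zeta)$, which proves the density assertion. For $f(z)=z^n$, $\zeta=1$, and $u=(1,0)^T$ the quotient is $1-2(1+b+\dots+b^{n-1})$, which tends to $1-2n$.

\emph{Theorem~\ref{thm:schur}.} For real $z\in(-1,1)$ the matrix $X=A(I-zB)=(1-z)A+zP$ satisfies $\eta(X,A)=|z|$. Its Schur complement on the second coordinate is
$$(1-z)+\frac{s^2(1-z)^2}{1+z}\ .$$
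The ratio of this number to its value at $z=0$ tends to $(1-z)^2/(1+z)$ as $s\to\infty$. Taking $z=-\eta$ shows that the second bound is sharp. The reciprocal of the Schur complement is the $(2,2)$ entry of $X^{-1}$, so $z=\eta$ shows that the first bound is sharp.

\emph{Theorem~\ref{thm:norm}.} We have $B^n(1,0)^T=(b^n,\,-s(1-b^n))^T$. For $s=\sqrt n$ we get $0\le b^n\le e^{-2}$, so $\|B^n\|_H\ge(1-e^{-2})\sqrt n\ge0.86\sqrt n$.

\subsection{Diagonal models}
We now prove Theorem~\ref{thm:krylov}\,(c). The set $\Omega=\overline{W_A(B)}$ is compact and connected. If $\lambda\notin\Omega$, then $e^{-i\phi}A(\lambda-B)\in\Lp(V)$ for some real $\phi$. Adding $tA$ with $t\ge0$ shows that the ray $\lambda+te^{i\phi}$ avoids $\Omega$. Hence the complement of $\Omega$ is connected.

Choose unit vectors $u_k$ such that the pairs $(a_k,x_k)=(\ip{Au_k}{u_k},\ip{ABu_k}{u_k})$ are dense among all pairs of this form. Let $A'=\operatorname{diag}(a_k)$ and $B'=\operatorname{diag}(x_k/a_k)$ on $\ell^2$. Then $A'\in\Lp(\ell^2)$ is balanced. By convexity,
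$$W(A'(\lambda-B'))\subseteq\overline{W(A(\lambda-B))}\qquad\text{for every }\lambda\ ,$$
so $W_{A'}(B')\subseteq\Omega$. The numbers $x_k/a_k$ are dense in $\Omega$, so $\overline{W_{A'}(B')}=\Omega$ and $\|p(B')\|_{H'}=\max_\Omega|p|$. If $p$ has degree at most $n$, the maximum principle for $p(\psi(\omega))/\omega^n$ gives $|p(0)|\le\gamma^{-n}\max_\Omega|p|$. This completes the proof.

\subsection{Further remarks}
Theorem~\ref{thm:krylov} can apply when estimates based on the usual numerical range do not. In the two-dimensional family with $s=1$, the largest eigenvalue of $\re B$ is $(1+\sqrt2)/2$. For $0.83\le\rho<1$ the usual numerical range of $I-\rho B$ therefore contains $0$, whereas $W_A(I-\rho B)$ lies in the disk $|z-1|\le\rho$.

Uniformity in $A$ matters when the skew-Hermitian part dominates. Let $A$ and $X$ be Galerkin discretizations of $-\nabla\cdot(k\nabla u)+\mathbf b\cdot\nabla u$ and $-\nabla\cdot(\tilde k\nabla u)+\mathbf b\cdot\nabla u$ with homogeneous Dirichlet conditions. Suppose that $\mathbf b$ is real and divergence-free, and that $c_1k\le\tilde k\le c_2k$ with $0<c_1\le1\le c_2$. The quotients~\eqref{eq:jnr} have the form $(\xi+i\tau)/(1+i\tau)$ with $\xi\in[c_1,c_2]$, so they lie in the disk with diameter $[c_1,c_2]$. Theorem~\ref{thm:norm} then applies to the Richardson error operator $I-\frac{2}{c_1+c_2}A^{-1}X$. Its joined numerical radius is at most $(c_2-c_1)/(c_2+c_1)$ for every mesh and every strength of convection.

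\section{Conclusions}
\label{sec:concl}
For a coercive form that need not be Hermitian, Berger's inequality holds with the optimal constant $2n-1$, and the mapping theorem for the disk holds with the tangent set $\mathcal T(f)$. As a result, the joined numerical range controls stationary iterations, Krylov methods, and the multigrid recursion of Algorithm~\ref{alg:mg} with absolute constants. The numerical constants in Theorems~\ref{thm:norm}, \ref{thm:krylov}, and~\ref{thm:mg} have not been optimized, and we do not know whether the factor $n$ in~\eqref{eq:gmres} can be reduced. We have considered only bounds that are uniform in $A$, and have not determined the best constants when $W(A)$ is confined to a given sector. Finally, Theorem~\ref{thm:mg} takes the two-grid estimate as a hypothesis and does not improve its order in the mesh size.

\appendix
\section{Some technical results regarding analytic functions}
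\label{sec:app}
Let $\mathcal S$ be the class of zero-free holomorphic functions $\phi$ on the unit disk with $\phi(0)=1$ and $\re(z\phi'/\phi)>-1/2$. Equivalently, $z\phi$ is starlike of order $1/2$. We use the following theorem of Ruscheweyh and Sheil-Small~\cite{RS} (see also~\cite[Chapter~2]{Ru}), in which $*$ denotes the coefficientwise product of power series. \emph{If $\phi,\chi\in\mathcal S$ and $F$ is holomorphic in the disk, then $\phi*\chi$ has no zeros, and $(\phi*(F\chi))/(\phi*\chi)$ takes its values in the closed convex hull of the range of $F$.}

\begin{lemma}
\label{lma:g}
Let $g$ be as in~\eqref{eq:g} and $s_n(z)=\sum_{k<n}g_kz^k$. Then $|g_k|\le1$ for all $k$, and for $|z|<1$
$$|g(z)-1|\le\frac{|z|}{1-|z|}\ ,\qquad\Big|\frac1{g(z)}-1\Big|\le|z|\ ,\qquad|s_n(z)|\le2|g(z)|\ .$$
\end{lemma}

\begin{proof}
The series of $\log g$ is majorized by that of $-\log(1-z)$. So $g$ is majorized by $1/(1-z)$, which gives $|g_k|\le1$ and the first inequality. The function $\log(1-z)$ maps each disk $|z|\le r<1$ onto a convex set, and $-\log g(z)$ is an average of points of this set when $|z|=r$. This gives the second inequality. Finally $g\in\mathcal S$, and the convolution theorem with $\phi=g$, $\chi=1/(1-z)$, and $F=z^n$ gives $|g-s_n|\le|g|$.
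\end{proof}

\begin{lemma}
\label{lma:int}
Let $g$ be as in~\eqref{eq:g}. Let $h$ be holomorphic in the disk, omit $(-\infty,0]$, and satisfy $|h(z)|\le1/(1-|z|)$. Then for $1/2\le r<1$
$$\int|g(r\zeta)\,h(r\zeta)|\,dm\le\frac{80}{1-r}\ .$$
\end{lemma}

\begin{proof}
Put $\varepsilon=1-r$, and let $K=|g(r\zeta_1)|$ be the maximum of $|g|$ on $|z|=r$. We first show that
\begin{equation}
\label{eq:local}
\int_{|\zeta-\zeta_1|\le\delta}|h(r\zeta)|\,dm\le20\sqrt{\delta/\varepsilon}\ ,\qquad\delta>0\ .
\end{equation}
It suffices to consider $\delta\le2$. The function $\phi(z)=\sqrt{h(rz)}$ has positive real part and is bounded by $\varepsilon^{-1/2}$. Let $z_0=(1-\delta/2)\zeta_1$, and let $\Pi$ be the Poisson kernel at $z_0$. Then $|\phi(z_0)|\le(2/\delta)^{1/2}$. Since $|\phi|^2=2(\re\phi)^2-\re(\phi^2)$,
$$\int|\phi|^2\,\Pi\,dm\le2\varepsilon^{-1/2}\re\phi(z_0)+|\phi(z_0)|^2\le3\,\varepsilon^{-1/2}(2/\delta)^{1/2}\ .$$
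On the arc in~\eqref{eq:local} we have $\Pi\ge2/(9\delta)$, and~\eqref{eq:local} follows.

Next, for $|\xi|=1$ both $|1-r\zeta\bar\xi|$ and $|1-r\zeta_1\bar\xi|$ are at least $\varepsilon$, and the larger is at least $|\zeta-\zeta_1|/4$. By~\eqref{eq:g},
$$K\,|g(r\zeta)|\le\frac{4}{\varepsilon\,|\zeta-\zeta_1|}\ .$$
So the set where $|g(r\zeta)|>t$ lies in the arc $|\zeta-\zeta_1|\le4/(\varepsilon Kt)$. Integrating~\eqref{eq:local} over the levels $t$ gives
$$\int|g(r\zeta)\,h(r\zeta)|\,dm\le\int_0^K\frac{40}{\varepsilon\sqrt{Kt}}\,dt=\frac{80}{\varepsilon}\ ,$$
as claimed.
\end{proof}

\begin{lemma}
\label{lma:faber}
For admissible $\Omega$ and $n\ge1$ we have $\max_\Omega|F_n|\le n+\sqrt e$, and $|F_n(\psi(\omega))-\omega^n|\le4n$ for $|\omega|>1$.
\end{lemma}

\begin{proof}
By the area theorem for Faber polynomials~\cite[Chapter~3]{Po},
$$F_n(\psi(\omega))=\omega^n+\sum_{k\ge1}\beta_k\omega^{-k}\ ,\qquad\sum_{k\ge1}k|\beta_k|^2\le n\ .$$
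On the circle $|\omega|^2=1+1/n$ the Cauchy--Schwarz inequality gives
$$|F_n(\psi(\omega))|\le\sqrt e+\sqrt{n\ln(n+1)}\le\sqrt e+n\ .$$
The image of this circle encloses $\Omega$, so the first bound follows from the maximum principle. The maximum principle in $|\omega|>1$ then bounds $|F_n(\psi(\omega))-\omega^n|$ by $n+\sqrt e+1\le4n$.
\end{proof}

\end{document}
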